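# Sharp Dependence on the Dimension of the Minimax $L_p$ Risk with Spherical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation in $L_p$ of a density on the sphere $S_d$, $d\ge2$, whose Laplacian has $L_p$ norm at most $L$. The rate $n^{-2/(d+4)}$ is known, and we determine how the risk depends on $d$ and $p$. For $1<p<\infty$ and $L\le d$, the minimax risk equals the risk for $p=2$ up to factors depending only on $p$, for all $n$ and $d$. As $n\to\infty$, the constant in front of $L^{d/(d+4)}n^{-2/(d+4)}$ is within absolute factors of $p^{2/(d+4)}\min\{pp',d\}/d^2$, where $p'=p/(p-1)$. This holds for $1\le p<\infty$, provided that $L\le e^d$ when $p>2$. For $p=1$, with $L$ and $\log n$ growing proportionally to $d$, we find the exact limit of the minimax risk among estimators which are densities. When $L=d$, a fixed small risk requires exponentially many observations for $p=1$, but only polynomially many for each $1<p<\infty$.

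**AMS 2000 subject classifications**

Primary: 62G07. Secondary: 62H11, 62C20.

**Key words and phrases**

density estimation, directional data, high dimension, minimax risk, minimum distance estimator, Stroock–Varopoulos inequality.

## 1 Introduction

We will give matching lower and upper bounds for the integrated risk in estimating a density on the unit sphere $S_d\subset\mathbf R^{d+1}$, $d\geq 2$. Densities and norms are taken with respect to the uniform probability measure $\sigma$. For $1\le p<\infty$ and $L>0$, put

$$\mathbf F=\{f\in L_p \mid f \text{ density},\ \|\Delta f\|_p\le L\},\qquad R_n=\inf_{\hat f}\sup_{f\in\mathbf F}\left(\mathrm E_f\|\hat f-f\|_p^p\right)^{1/p}.$$

The infimum is over estimators based on $n$ independent observations whose values are densities. The lower bounds of Sections 4 and 5 hold for arbitrary estimators.

Klemelä (2003, Theorem 5.3) studied this class and obtained a lower bound of order $n^{-2/(d+4)}$. His constant is the minimax risk of a Gaussian shift experiment, restricted by a condition containing the factor $(2d)^{p-1}$. We ask how large the constant can be made, as a function of $d$ and $p$.

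For $p=2$ the class is governed by an ellipsoid. Exact constants go back to Pinsker (1980); see also Klemelä (1999) and Efromovich (2000). Chen and Wang (2017) found the dependence on $d$ of the corresponding approximation numbers, and Lu, Ding, Zhang and Lin (2024) proved Pinsker bounds for regression on spheres of growing dimension. For other $p$ the rates are known, see Baldi, Kerkyacharian, Marinucci and Picard (2009), but with constants depending on $d$ in an unspecified way. We know of no earlier matching bounds for this class which are uniform in $d$ when $p\ne2$.

The usual upper bound rests on polynomial approximation. A dimension-free Jackson inequality is dual to a lower bound for the Laplacian on functions without low frequencies. Mendel and Naor (2014) asked for such a bound on the discrete cube. Heilman, Mossel and Oleszkiewicz (2017) proved it for functions of mean zero, and Eskenazis and Ivanisvili (2020) obtained weaker powers of the degree in general. The bound has recently been disproved for $1<p<2$, on the cube and in Gaussian space [20].

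We avoid this obstacle by using nonlinear functions of polynomials as test functions. Section 3 gives the required inequality, which holds for all $1<p<\infty$. It leads to a minimum distance estimator in the manner of Yatracos (1985). We make no claim about the cost of computing this estimator.

In Section 4 we prove, for $1<p<\infty$, $L\le d$, and all $n$ and $d$, that $R_n$ is within factors depending only on $p$ of

$$\varphi_n=\min_{k\ge0}\left\{\sqrt{\frac{N_k-1}{n}}+\frac{L}{\lambda_{k+1}}\right\}. \tag{1}$$

Here $\lambda_k=k(k+d-1)$, and $N_k$ is the dimension of the space of spherical polynomials of degree at most $k$.

In Section 5 we let $n\to\infty$. We prove that $R_n$ is eventually within absolute factors of

$$\eta_n=\frac{q}{d^2}\,L^{d/(d+4)}\left(\frac pn\right)^{2/(d+4)},\qquad q=\min\{pp',d\}, \tag{2}$$

if $p\le2$ or $L\le e^d$. We put $q=d$ when $p=1$. Thus the constant is of order $d^{-2}$ for each fixed $1<p<\infty$, and of order $d^{-1}$ for $p=1$. The lower bound uses disjoint cells with one parameter in each, as in Klemelä's Section 5. Hence that method, with suitable cells and perturbations, loses only an absolute factor. We also show that the constant stated in Klemelä's Theorem 5.3 is too large for $p=2$ and large $d$.

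In Section 6 we take $p=1$ and let $d\to\infty$, with $L/d\to\Lambda$ and $(\log n)/d\to\gamma$, where $0<\Lambda,\gamma<\infty$. Then

$$R_n\longrightarrow\min\left\{2,\ -\tfrac{\Lambda}{2}\log(1-e^{-2\gamma})\right\}.$$

To compare the two cases, take $L=d$ and $n=\lfloor d^\beta\rfloor$ with a noninteger $\beta>1$. As $d\to\infty$ we have $\varphi_n\to1/\lceil\beta\rceil$, so the risk is of order $1/\beta$ for each $1<p<\infty$. For $p=1$ the risk tends to $2$, its largest possible value, whenever $\log n=o(d)$.

## 2 Basic Concepts

The letters $c,C$ denote positive absolute constants, which may change from line to line. Integrals without a specified measure are over $S_d$ with respect to $\sigma$. We write $z^{\langle s\rangle}=|z|^s\operatorname{sgn}z$.

Let $E_k$ be the space of spherical polynomials of degree at most $k$. Its dimension is $N_k=\binom{k+d}{d}+\binom{k+d-1}{d}$. It has an orthonormal basis $Y_1=1,Y_2,\dots,Y_{N_k}$ of eigenfunctions of $-\Delta$, with eigenvalues among $\lambda_0,\dots,\lambda_k$. The addition formula gives

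$$\sum_{i=1}^{N_k}Y_i(x)^2=N_k,\qquad\text{so that}\qquad\|w\|_\infty\le\sqrt{N_k}\,\|w\|_2,\quad w\in E_k. \tag{3}$$

The Laplacian is understood in the sense of distributions. The heat operator $H_t=e^{t\Delta}$ has a symmetric Markov kernel $p_t(x,y)$, and $\|u-H_tu\|_p\le t\|\Delta u\|_p$.

For $0<r<1$ define the cap $B(z,r)=\{x\in S_d\mid x'z\ge\sqrt{1-r^2}\}$. Its measure is

$$V(r)=b_d\int_0^r\frac{t^{d-1}\,dt}{\sqrt{1-t^2}},\qquad b_d^{-1}=\int_0^\pi\sin^{d-1}\theta\,d\theta .$$

Since $1/2\le b_d\le d/2$,

$$\frac{r^d}{2d}\le V(r)\le\frac{r^d}{2\sqrt{1-r^2}}. \tag{4}$$

Let $A_rf(x)$ be the average of $f$ over $B(x,r)$.

**Lemma 2.1** *For $1\le p<\infty$,*

$$\|A_rf-f\|_p\le-\frac{1}{2d}\log(1-r^2)\,\|\Delta f\|_p.$$

*Proof.* By applying $H_t$ and letting $t\to0$ we may assume that $f$ is smooth. Let $M_\theta f(x)$ be the mean of $f$ at geodesic distance $\theta<\pi/2$ from $x$. The divergence theorem gives

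$$\partial_\theta M_\theta f=\frac{\int_0^\theta\sin^{d-1}s\,ds}{\sin^{d-1}\theta}\,A_{\sin\theta}\Delta f .$$

The fraction is at most $d^{-1}\tan\theta$, and $A_{\sin\theta}$ is a contraction of $L_p$. Hence $\|M_\theta f-f\|_p\le-d^{-1}\log(\cos\theta)\|\Delta f\|_p$. Finally, $A_r$ is an average of the operators $M_\theta$ with $\sin\theta\le r$. □

We will use the cap estimator

$$\hat f_r(x)=\frac1{nV(r)}\sum_{i=1}^n I\{X_i\in B(x,r)\},$$

a kernel estimator of the type studied by Hall, Watson and Cabrera (1987). It is a density, its expectation is $A_rf$, and

$$\mathrm E\|\hat f_r-A_rf\|_2^2\le(nV(r))^{-1}. \tag{5}$$

The Kullback–Leibler divergence $\mathrm{KL}$ is bounded by the $\chi^2$ divergence. It satisfies the Donsker–Varadhan inequality

$$\int\Phi\,dQ\le\mathrm{KL}(Q,Q_0)+\log\int e^{\Phi}\,dQ_0, \tag{6}$$

and the Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6)

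$$\int\min(dQ,dQ_0)\ge\tfrac12e^{-\mathrm{KL}(Q,Q_0)}. \tag{7}$$

## 3 A Nonlinear Family of Test Functions

In this section $1<p<\infty$ and $a=2/p'$. The proof of the next lemma starts from the inequality of Stroock (1984) and Varopoulos (1985). Heilman, Mossel and Oleszkiewicz (2017) used that inequality to treat functions of mean zero.

**Lemma 3.1** *Let $k\ge0$, $K\ge1$, $\rho^2=12(K+1)$, and $\mathbf B=\{w\in E_k\mid\|w\|_2\le\rho\}$. Let $\psi$ be an odd continuous function such that*

(i) *$0\le\psi(z)\le K\max(1,z^a)$ for $z\ge0$,*

(ii) *$\psi(z)\ge z^a$ for $1\le z\le\rho\sqrt{N_k}$.*

*If $u,\Delta u\in L_p$, then*

$$\|u\|_p\le12\sup_{w\in\mathbf B}\int u\,\psi(w)+3(K+1)\,pp'\,\frac{\|\Delta u\|_p}{\lambda_{k+1}}. \tag{8}$$

*Proof.* By homogeneity assume $\|u\|_p^p=\rho^2$. Put $v=u^{\langle p/2\rangle}$, so that $\|v\|_2=\rho$. Let $w\in\mathbf B$ be the orthogonal projection of $v$ on $E_k$.

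For real $x,y$, the Cauchy–Schwarz inequality applied to $\int_y^x|s|^{p/2-1}ds$ gives

$$\left(x^{\langle p/2\rangle}-y^{\langle p/2\rangle}\right)^2\le\frac{pp'}4(x-y)\left(x^{\langle p-1\rangle}-y^{\langle p-1\rangle}\right).$$

Apply this to $u(x),u(y)$ and integrate against $\frac12p_t(x,y)$. We get

$$(1-e^{-t\lambda_{k+1}})\|v-w\|_2^2\le\int(v-H_tv)v\le\frac{pp'}4\int(u-H_tu)u^{\langle p-1\rangle}\le\frac{pp'}4\,t\,\|\Delta u\|_p\|u\|_p^{p-1}.$$

Dividing by $t$ and letting $t\to0$,

$$\|v-w\|_2^2\le\frac{pp'\rho^2}{4\lambda_{k+1}}\,\frac{\|\Delta u\|_p}{\|u\|_p}.$$

The supremum in (8) is nonnegative, so (8) follows if $\|v-w\|_2>1$.

Suppose that $\|v-w\|_2\le1$. We claim that at every point

$$u\,\psi(w)\ge\tfrac14v^2-(K+1)\left(1+(v-w)^2\right). \tag{9}$$

By oddness we may assume $v\ge0$, and then $u=v^{2-a}$. There are three cases.

- If $v\ge2$ and $w\ge v/2$, then (ii) applies by (3), and $u\psi(w)\ge v^{2-a}(v/2)^a\ge v^2/4$.
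- In the other cases with $w\ge0$ we have $u\psi(w)\ge0$ and $v^2/4\le\max\{1,(v-w)^2\}$.
- If $w<0$, then $y=v-w\ge\max(v,|w|)$. Hence $u\psi(w)\ge-Ky^{2-a}\max(1,y^a)\ge-K(1+y^2)$, while $v^2/4\le y^2$.

This proves (9). Integration gives

$$\int u\,\psi(w)\ge\frac{\rho^2}4-2(K+1)=\frac{\rho^2}{12}\ge\frac{\|u\|_p}{12}.\qquad\square$$

Take $k=0$, $K=1$, $\psi(z)=z^{\langle a\rangle}$ and $u=f-1$. The test functions are then constant, so

$$\|f-1\|_p\le6pp'L/d,\qquad f\in\mathbf F. \tag{10}$$

For $k\ge1$ we use the test functions to construct an estimator. When $p>2$ we control its stochastic error by Gaussian perturbation of the parameter and (6), a device used for example by Catoni and Giulini (2017).

**Theorem 3.2** *Let $k\ge1$ and $N=N_k$. If $1<p\le2$, then*

$$R_n\le C\left(\frac{pp'L}{\lambda_{k+1}}+\sqrt{\frac Nn}\right).$$

*If $2<p<\infty$, $N\le2n$, and $M=\sup_{f\in\mathbf F}\|f\|_p$, then*

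$$R_n\le C\left(\frac{pp'L}{\lambda_{k+1}}+p^2\sqrt{\frac{MN}n}\right).$$

*Proof.* Let $P$ be the distribution with density $f$, and $P_n$ the empirical distribution. Given $\psi$ as in Lemma 3.1, consider the criterion

$$g\mapsto\sup_{w\in\mathbf B}\left|P_n\psi(w)-\int g\,\psi(w)\right|.$$

It is continuous in $L_1$, because the test functions are uniformly bounded. Let $\hat f$ be the first member of a fixed $L_1$-dense sequence in $\mathbf F$ which comes within $1/n$ of the infimum over $\mathbf F$. Put

$$Z=\sup_{w\in\mathbf B}|(P_n-P)\psi(w)|.$$

Then $|\int(\hat f-f)\psi(w)|\le2Z+1/n$ for all $w\in\mathbf B$. Since $\|\Delta(\hat f-f)\|_p\le2L$, Lemma 3.1 gives

$$\|\hat f-f\|_p\le24Z+\frac{12}n+\frac{6(K+1)pp'L}{\lambda_{k+1}}.$$

It remains to choose $\psi$, with $K$ an absolute constant, and to bound $(\mathrm EZ^p)^{1/p}$.

*The case $p\le2$.* Now $a\le1$. Take $K=1$ and $\psi(z)=\min(|z|,|z|^a)\operatorname{sgn}z$. This function is 1-Lipschitz and vanishes at $0$. Let $e_i$ be independent random signs. Symmetrization and contraction each cost a factor $2$ in the root mean square (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). Thus, by (3),

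$$\mathrm EZ^2\le16\,\mathrm E\sup_{w\in\mathbf B}\Big(\frac1n\sum_{i=1}^ne_iw(X_i)\Big)^2=\frac{16\rho^2}n\sum_{j=1}^NPY_j^2=\frac{16\rho^2N}n .$$

*The case $p>2$.* Now $1<a<2$. Take $K=160$, and let $j$ range over the integers $j\ge0$ with $2^j\le\rho\sqrt N$. With $\xi$ standard normal, define

$$s_j(z)=I\{|z|>2^j\}\operatorname{sgn}z,\qquad\delta_j=\frac{2^j}{\sqrt{24(j+1)}},\qquad\theta_j(z)=\mathrm E\,s_j(z+\delta_j\xi).$$

The function $\theta_j$ is odd, nondecreasing and bounded by $1$. We have $\theta_j(z)\ge1/4$ for $z\ge2^j$, and

$$\mathrm E|s_j(z+\delta_j\xi)|\le2e^{-3(j+1)}\le8^{-j},\qquad|z|\le2^{j-1}. \tag{11}$$

Put $\psi=16\sum_j2^{ja}\theta_j$. Condition (ii) follows by keeping the term with $2^j\le z<2^{j+1}$. Condition (i) holds because, for $z\ge0$,

$$\psi(z)\le16\Big(\sum_{j:\,2^j<2z}2^{ja}+\sum_j2^{ja}8^{-j}\Big)\le16(8z^a+2).$$

Fix $j$. Let $G=N^{-1/2}\sum_{i=1}^N\xi_iY_i$ with independent standard normal $\xi_i$, and let $\pi_w$ be the law of $w+\delta_jG$ on $E_k$. By (3) each $G(x)$ is standard normal. Hence $\theta_j(w(x))=\int s_j(g(x))\,d\pi_w(g)$. For $w\in\mathbf B$,

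$$\mathrm{KL}(\pi_w,\pi_0)=\frac{N\|w\|_2^2}{2\delta_j^2}\le C(j+1)4^{-j}N .$$

By (11) and the inequalities of Hölder and Chebyshev,

$$\int P|s_j(g)|\,d\pi_w(g)\le M\,\sigma(|w|>2^{j-1})^{1/p'}+8^{-j}\le CM2^{-ja}.$$

Since $M\ge1$ and $N\le2n$, the number $t_j=2^{-j/p}\sqrt{N/(2Mn)}$ is at most $1$. Put

$$\Phi(g)=nt_j(P_n-P)s_j(g)-nt_j^2P|s_j(g)|,\qquad T_j=\log\int e^\Phi\,d\pi_0 .$$

The inequality $e^x\le1+x+x^2$, $|x|\le1$, gives $\mathrm Ee^{\Phi(g)}\le1$ for each $g$. Thus $\mathrm Ee^{T_j}\le1$, and the positive part of $T_j$ satisfies $(\mathrm E(T_j^+)^p)^{1/p}\le p$.

By (6), simultaneously for all $w\in\mathbf B$,

$$(P_n-P)\theta_j(w)\le Ct_jM2^{-ja}+\frac{C(j+1)4^{-j}N+T_j^+}{nt_j}.$$

The absolute value in $Z$ may be dropped, because $\mathbf B=-\mathbf B$ and $\psi$ is odd. Multiply the last bound by $16\cdot2^{ja}$ and sum over $j$. Using $1\le\rho^24^{-j}N$ and $a-2=-2/p$, we obtain

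$$(\mathrm EZ^p)^{1/p}\le C\sqrt{\frac{MN}n}\sum_{j\ge0}(j+p)2^{-j/p}\le Cp^2\sqrt{\frac{MN}n}.\qquad\square$$

## 4 Risk for Every Sample Size

**Theorem 4.1** *Let $1<p<\infty$, $d\ge2$, $n\ge1$ and $0<L\le d$. With $\varphi_n$ defined by (1),*

$$c\,p^{-1}\varphi_n\le R_n\le C\,p^{5/2}p'\,\varphi_n .$$

*Proof.* Note that $\varphi_n\le L/d\le1$.

*Lower bound.* Let $k$ be the smallest integer with $\sqrt{(N_k-1)/n}\ge L/\lambda_{k+1}$. Then $k\ge1$. Put $N=N_k-1$. Using $k$ and $k-1$ in (1) gives

$$\varphi_n\le2\min\left\{\sqrt{N/n},\ L/\lambda_k\right\}. \tag{12}$$

Let $G=N^{-1/2}\sum_{i=2}^{N_k}\xi_iY_i$ with independent standard normal $\xi_i$. Then $\int G=0$, each $G(x)$ is standard normal, and the law of $G$ is invariant under rotations. By this invariance,

$$\mathrm E(\Delta G(x))^2\le\lambda_k^2,\qquad\mathrm E|\nabla G(x)|^2\le\lambda_k .$$

We have $|\Delta\sin G|\le|\Delta G|+|\nabla G|^2$, and the $L_s$ norm of a standard normal variable is at most $\sqrt s$ for $s\geq1$. Therefore $(\mathrm E\|\Delta\sin G\|_p^p)^{1/p}\le3p\lambda_k$. It follows that the event

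$$\Omega_0=\{\|\Delta\sin G\|_p\le27p\lambda_k\}$$

has probability at least $8/9$. Define

$$u=I_{\Omega_0}\Big(\sin G-\int\sin G\Big),\qquad\epsilon=\frac{\varphi_n}{54p},\qquad f=1+\epsilon u .$$

Then $|u|\le2$, $\|u\|_2\le1$, and $f\in\mathbf F$ by (12). Since $\mathrm E\,\xi\sin\xi=e^{-1/2}$, the Cauchy–Schwarz inequality gives

$$\mathrm E\int uG\ge e^{-1/2}-\tfrac13>\tfrac14 .$$

Given an estimator $\hat f$, let $\hat u$ be $(\hat f-1)/\epsilon$ truncated to $[-2,2]$. Let $Q$ be the joint law of $G$ and the sample. Let $Q_0$ be the law under which the sample is uniform and independent of $G$. Then $\mathrm{KL}(Q,Q_0)\le n\epsilon^2$.

Under $Q_0$, given the sample, $S=\int\hat uG$ is centered normal with variance at most $4/N$. By (6), $t\,\mathrm E_QS\le n\epsilon^2+2t^2/N$ for all $t>0$. Together with (12) this gives

$$\mathrm E_QS\le\sqrt{8n\epsilon^2/N}\le\tfrac18 .$$

Consequently

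$$\tfrac18\le\mathrm E_Q\int(u-\hat u)G\le\left(\mathrm E_Q\|u-\hat u\|_2^2\right)^{1/2}\le\left(4\,\mathrm E_Q\|u-\hat u\|_1\right)^{1/2}.$$

Since $\|\hat f-f\|_p\ge\epsilon\|u-\hat u\|_1$, we conclude that $R_n\ge\epsilon/256$.

*Upper bound.* Let $k$ attain the minimum in (1). If $k=0$, use $\hat f=1$ and (10). If $k\ge1$, then $N_k\le2(N_k-1)\le2n$, because $\varphi_n\le1$. Apply Theorem 3.2, where $M\le1+6pp'$ by (10). □

This proof uses the sphere only through (3), the symmetric heat kernel, and invariance under a transitive group of isometries. Theorem 4.1 therefore holds, with the same constants, on every compact connected homogeneous Riemannian manifold, in particular on projective spaces. There $\lambda_k$ are the distinct eigenvalues, $N_k$ counts the eigenvalues up to $\lambda_k$ with multiplicity, and the assumption is $L\le\lambda_1$.

## 5 Asymptotic Risk

**Theorem 5.1** *Let $1\le p<\infty$, $d\ge2$ and $L>0$, and define $\eta_n$ by (2). Then*

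$$\liminf_{n\to\infty}R_n/\eta_n\ge c .$$

*If $p\le2$ or $L\le e^d$, then also*

$$\limsup_{n\to\infty}R_n/\eta_n\le C .$$

In the proof $h$ is a multiple of $n^{-1/(d+4)}$. We take $n$ so large that $h\le\min\{1/4,d^{-1/2}\}$.

### 5.1 Lower bound

The perturbations have the power profile familiar from Rellich inequalities in $L_p$, see Davies and Hinz (1998). Fix a smooth $\chi$ with support in $(1/2,1)$, such that $0\le\chi\le1$ and $\chi=1$ on $[0.6,0.9]$. Put $\alpha=d/p$. For $z\in S_d$ define

$$g_z(x)=t^{-\alpha}\chi(t),\qquad t=h^{-1}\sqrt{1-(x'z)^2},\qquad x\in B(z,h),$$

and $g_z=0$ elsewhere. Then $0\le g_z\le2^d$.

On functions of $t$,

$$h^2\Delta=\partial_t^2+\frac{d-1}t\partial_t-h^2\left(t^2\partial_t^2+d\,t\,\partial_t\right).$$

The first two terms map $t^{-\alpha}\chi$ to

$$t^{-\alpha}\left[\chi''+(d-1-2\alpha)\frac{\chi'}t+\alpha(\alpha+2-d)\frac{\chi}{t^2}\right].$$

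Here

$$|\alpha(\alpha+2-d)|\le\alpha(d-\alpha)+2d=\frac{d^2}{pp'}+2d\le\frac{3d^2}q .$$

The remaining part of $h^2\Delta g_z$ is bounded by $Ch^2d^2t^{-\alpha}\le Cd\,t^{-\alpha}$. Since $d\le d^2/q$, we get

$$|\Delta g_z|\le\frac{Cd^2}{qh^2}\,t^{-\alpha}I\{1/2\le t\le1\}.$$

In the variable $t$, the measure $t^{-\alpha p}d\sigma$ is $b_dh^d(1-h^2t^2)^{-1/2}\,dt/t$. Therefore

$$\|g_z\|_p^p\ge\frac{h^d}5,\qquad\|\Delta g_z\|_p\le\frac{Cd^2}{qh^2}\|g_z\|_p . \tag{13}$$

Choose a maximal family $z_1,\dots,z_J$ such that the $2J$ caps $B(\pm z_j,h)$ are disjoint. The caps $B(\pm z_j,2h)$ then cover the sphere, and (4) gives $2J(2h)^d\ge1$. Put

$$u_j=g_{z_j}-g_{-z_j},\qquad U=\Big(\sum_j\|u_j\|_p^p\Big)^{1/p}.$$

By (13), $U\ge2^{-d}/5$. For $e\in\{-1,1\}^J$ define

$$f_e=1+\frac\epsilon U\sum_{j=1}^Je_ju_j,\qquad\epsilon=\frac{c_0Lqh^2}{d^2}.$$

For a small absolute constant $c_0\le1$, (13) gives $\|\Delta f_e\|_p\le L$. Also $|f_e-1|\le5\cdot4^d\epsilon\le1/2$ for large $n$. Thus $f_e\in\mathbf F$.

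If $e$ and $e'$ differ in one coordinate, the divergence between the laws of the two samples is at most

$$n\int\frac{(f_e-f_{e'})^2}{f_{e'}}\le4n\,(10\cdot4^d\epsilon)^2\,V(h)\le C_1^d\,nL^2h^{d+4},$$

with an absolute constant $C_1\ge1$. Choose $h^{d+4}=p/(C_1^dnL^2)$, so that this bound equals $p$.

We finish by the argument of Assouad (1983). Average the risk over $e$ and split the loss over the pairs of caps. For the $j$th pair, group together the vectors $e$ which differ only in $e_j$. The inequality $|x-y|^p+|x+y|^p\ge2|y|^p$ and (7) give

$$R_n^p\ge\sum_{j=1}^J\frac{\exp(-p)}2\Big(\frac\epsilon U\Big)^p\|u_j\|_p^p=\frac{\exp(-p)}2\,\epsilon^p .$$

Hence $R_n\ge c\epsilon$. Since $h^2\ge C_1^{-2}(p/(nL^2))^{2/(d+4)}$, we have $\epsilon\ge c\eta_n$. □

### 5.2 Upper bound

When $p>2$, Lemma 2.1 with $r=1/2$, together with (4) and $L\le e^d$, gives

$$M=\sup_{f\in\mathbf F}\|f\|_p\le2d\,2^d+L\le C^d .$$

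We show that for large $n$, with an absolute constant $C_2\geq1$,

$$R_n\le\frac{CLqh^2}{d^2}+C_2^d\sqrt{\frac p{nh^d}}. \tag{14}$$

Suppose first that $pp'\le d$. Apply Theorem 3.2 with $k=\lceil d/h\rceil$. Then $\lambda_{k+1}\ge d^2/h^2$ and $N_k\le2\binom{k+d}d\le(C/h)^d$. In particular $N_k\le2n$ for large $n$. Since $p^2\le d^2\le C^d$, we obtain (14).

Suppose next that $pp'>d$, so that $q=d$. Use the cap estimator $\hat f_h$. Its bias has $L_p$ norm at most $Lh^2/d$, by Lemma 2.1. For $p\le2$ the stochastic term is bounded by (5) and (4).

For $p>2$, recall that a binomial variable $S$ with mean $m$ satisfies $(\mathrm E|S-m|^p)^{1/p}\le C(\sqrt{pm}+p)$, by Bernstein's inequality. Thus

$$\left(\mathrm E\|\hat f_h-A_hf\|_p^p\right)^{1/p}\le C\left(\sqrt{\frac{pM}{nV(h)}}+\frac p{nV(h)}\right).$$

Since $nV(h)\to\infty$, (14) follows again.

Finally choose $h^{d+4}=C_2^{2d}d^4p/(q^2nL^2)$. The last term of (14) then equals $Lqh^2/d^2$, and $h^2\le C(p/(nL^2))^{2/(d+4)}$. Hence $R_n\le C\eta_n$. □

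### 5.3 Comparison with the earlier constant

Klemelä (2003) takes densities with respect to the surface measure, whose total mass is $\omega_d$. The radius of his class is then $\omega_d^{1-p}L^p$, and his loss is $\omega_d^{1-p}$ times ours.

Let $p=2$ and $L=1$. The smoothness condition on his Gaussian parameter set $\mathbf H_\infty$ becomes $2d\sum_i\int(\partial_i^2g)^2\,dy\le1$. Let $\chi_0$ be a fixed smooth odd function, supported in $[-8^{-1/2},8^{-1/2}]$, with $\int\chi_0^2\,dy=1$. Then $\mathbf H_\infty$ contains $t\prod_i\chi_0(y_i)$ for all $|t|\le c/d$. By a two-point bound, the Gaussian minimax risk is at least $c/d^2$.

His Theorem 5.3, as stated, would therefore give $\liminf n^{2/(d+4)}R_n\ge c/d$. Our Theorem 5.1 bounds the upper limit by $C/d^2$, so the stated constant cannot hold for large $d$.

The reason lies in the last step of his proof. That step requires $D\kappa_n^d$ disjoint cells, each of area asymptotic to $(\sqrt2\kappa_n)^{-d}$, with $D\ge1$. This is impossible when $\omega_d<2^{-d/2}$. The factor $D$ has to be retained in the bound. The rate is not affected.

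## 6 Integrable Laplacian in Growing Dimension

The equivalence of Theorem 4.1 fails at $p=1$. In this case the risk has an explicit limit.

**Theorem 6.1** *Let $p=1$ and $d\to\infty$. Assume that $L/d\to\Lambda$ and $(\log n)/d\to\gamma$, where $0<\Lambda,\gamma<\infty$. Then the minimax risk among estimators which are densities satisfies*

$$R_n\longrightarrow\min\left\{2,\ -\tfrac\Lambda2\log(1-e^{-2\gamma})\right\}.$$

*Proof.* Write $T(r)=-\frac12\log(1-r^2)$. Then $B(z,r)=\{x\mid x'z\ge e^{-T(r)}\}$.

*Lower bound.* Fix $0<r<e^{-\gamma}$, $0<T<T(r)$, and $0<\theta<\min\{1,\Lambda T/2\}$. With $t_0=d^{-2}$ and $t_1=t_0+T/d$, define the densities

$$g_z=\frac dT\int_{t_0}^{t_1}p_t(z,\cdot)\,dt .$$

The heat equation gives

$$\|\Delta g_z\|_1=\frac dT\|p_{t_1}(z,\cdot)-p_{t_0}(z,\cdot)\|_1\le\frac{2d}T .$$

We locate the mass of $g_z$ by a second moment calculation, as in the study of cutoff for diffusions (Saloff-Coste 1994). The function $y=x'z$ satisfies $\Delta y=-dy$ and $\Delta y^2=2-2(d+1)y^2$. Under $p_t(z,\cdot)$ its first two moments are therefore

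$$e^{-dt}\qquad\text{and}\qquad\frac1{d+1}+\frac d{d+1}e^{-2(d+1)t}.$$

Thus its variance is at most $1/(d+1)$. For $t\le t_1$ its mean is at least $e^{-T-1/d}$, and $T<T(r)$. By Chebyshev's inequality,

$$\int_{B(z,r)}g_z\longrightarrow1 . \tag{15}$$

Put $J=nd$. Draw $z_1,\dots,z_J$ independently from $\sigma$, and let

$$f=1-\theta+\frac\theta J\sum_{j=1}^Jg_{z_j}.$$

Then $\|\Delta f\|_1\le2\theta d/T\le L$ for large $d$, so $f\in\mathbf F$.

Generate each observation by first drawing the label of a component of this mixture. Let $I$ be the set of those $j\in\{1,\dots,J\}$ which are never drawn. Then $|I|\ge J-n$. Given the labels and the observations, the centers $z_j$, $j\in I$, are still independent and uniform. Put $W=\bigcup_{j\in I}B(z_j,r)$.

For every estimator which is a density, (4) and $r<e^{-\gamma}$ give

$$\mathrm E\int_W\hat f\le JV(r)\longrightarrow0 .$$

On the other hand, $\int_Wf\ge\theta(1-1/d)(1-o(1))$ by (15). Both functions are densities, so $\|\hat f-f\|_1\ge2\int_W(f-\hat f)$. It follows that $\liminf R_n\ge2\theta$. Let $\theta$, $T$ and $r$ increase to their bounds, in this order.

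*Upper bound.* Clearly $R_n\le2$. Fix $r\in(e^{-\gamma},1)$. Then $nV(r)\to\infty$ by (4). Lemma 2.1 and (5) give

$$\sup_{f\in\mathbf F}\mathrm E\|\hat f_r-f\|_1\le\frac Ld\,T(r)+(nV(r))^{-1/2}\longrightarrow\Lambda T(r).$$

Let $r$ decrease to $e^{-\gamma}$. □

Since $R_n$ is nonincreasing in $n$, letting $\gamma\to0$ shows that $R_n\to2$ when $p=1$, $L/d\to\Lambda>0$ and $\log n=o(d)$.
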